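# Decay of the Kullback information for inhomogeneous Markov chains: a Cheeger inequality with the optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an inhomogeneous Markov chain whose normalized transition densities have a moment of order $2+\gamma$, $\gamma>0$, bounded by $R$ at each step of a time window. This is a uniform version of the moment condition used for the double Monte Carlo estimation of the entropy. We prove that the smallest fraction of Kullback information lost over the window is comparable to the smallest normalized flow across a moving set. The comparison is linear, and depends neither on the length of the window nor on the state space. Its constant is at most $C(\gamma,\varepsilon)R^{\beta+\varepsilon}$ for every $\varepsilon>0$, where $\beta=1/\gamma$ if $\gamma\ge1$, and $\beta$ is the positive root of $\gamma(1+\gamma)\beta(\beta-1)=1-\gamma$ if $\gamma<1$. Finite-state examples show that $\beta$ cannot be lowered, for any $\gamma$.

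**Keywords:** Kullback information, inhomogeneous Markov chains, stability, Cheeger inequality, martingales.
**AMS subject classification:** 60J05, 60J10, 60G42, 94A17.

## 1 Introduction

Let $(X_t)_{t\ge0}$ be a Markov chain on a measurable space $E$, with transition densities $q^t$ and marginal densities $p^t$ with respect to a $\sigma$-finite measure. Apply the same transitions to a second initial law, and call $p_1^t$ the resulting marginals. Chauveau and Vandekerkhove (2004) proposed to judge the stability of the chain by plotting a double Monte Carlo estimate of
$$\mathcal K(p_1^t,p^t)=\mathbb E_{p_1^t}\big[\log(p_1^t/p^t)\big]$$
against $t$. Their limit theorems rest on a moment of order $2+\gamma$ of the normalized kernel $r^t(x,y)=q^t(x,y)/p^{t+1}(y)$. When the curve is followed from time $s$ to time $u>s$, it is natural to require the condition of their Corollary 1 uniformly:
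$$\mathbb E_{p^t\otimes p^{t+1}}\big[(r^t)^{2+\gamma}\big]\le R,\qquad s\le t<u. \tag{1}$$
Here $\gamma>0$, and necessarily $R\ge1$.

In their work the moment condition serves to control the simulation error. We ask what it says about the true curve. *If the curve is nearly flat between $s$ and $u$, must the chain have a bottleneck, and how narrow must it be?*

### 1.1 Bottlenecks that move with time

Flatness is measured by the contraction coefficient
$$\eta(s,u)=\sup\frac{\mathcal K(p_1^u,p^u)}{\mathcal K(p_1^s,p^s)},$$
the supremum being over all $p_1^s$ with $0<\mathcal K(p_1^s,p^s)<\infty$.

A bottleneck of an inhomogeneous chain must be allowed to move. The *flow* across a sequence of measurable sets $J=(J_s,\dots,J_u)$ is the expected number of entrances and exits,
$$\mathcal F(J)=\sum_{t=s}^{u-1}\mathbb P\big(\mathbf 1_{J_t}(X_t)\ne\mathbf 1_{J_{t+1}}(X_{t+1})\big).$$
We define
$$\Phi(s,u)=\inf_{J:\ 0<p^s(J_s)<1}\ \frac{\mathcal F(J)}{p^s(J_s)\,(1-p^s(J_s))},$$
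assuming throughout that each marginal gives some set a probability in $(0,1)$. Unlike $\eta$, the quantity $\Phi$ is expressed directly through the laws of the single steps $(X_t,X_{t+1})$. Put
$$\beta=\begin{cases}1/\gamma,&\gamma\ge1,\\[1mm] \dfrac12+\sqrt{\dfrac14+\dfrac{1-\gamma}{\gamma(1+\gamma)}},&0<\gamma<1.\end{cases} \tag{2}$$
We prove that (1) implies, for every $\varepsilon>0$,
$$1-\eta(s,u)\ \le\ \Phi(s,u)\ \le\ C(\gamma,\varepsilon)\,R^{\beta+\varepsilon}\,\big(1-\eta(s,u)\big),$$
and that no smaller exponent than $\beta$ will do. The exponent changes form at the third moment, and behaves like $\gamma^{-1/2}$ as $\gamma\to0$.

For homogeneous chains, Cheeger's inequality relates flow to the spectral gap with the loss of a square root (Lawler and Sokal, 1988). Kwok et al. (2013) removed this loss on graphs by using higher eigenvalues. Applied to a single step of a finite chain, their result compares $\Phi$ with the spectral gap, with a constant of order $R^{1/(1+\gamma)}$. Our examples show that this order is false for long windows. We borrow from them the use of dyadic intervals and of energy localized to an interval.

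For inhomogeneous chains, the closest work is that of Sonin (1987, 2008). He proved that a bounded martingale taking a bounded number of values at each time crosses some deterministic sequence, called a *barrier*, only finitely often in expectation. He deduced a decomposition of finite chains into moving sets with finite flow between them. Bolouki and Malhamé (2013) derived consensus criteria from it. These results are qualitative and concern finite state spaces. We use Sonin's notion of barrier, and his picture of a chain as liquid poured between vessels. For entropy contraction and stability in general, see Del Moral, Ledoux and Miclo (2003) and Saloff-Coste and Zúñiga (2010). We know of no earlier bound on $\Phi$ under (1) that is free of the length $u-s$.

Section 2 proves the inequality for the maximal correlation. Section 3 transfers it to the Kullback information. Section 4 shows that the exponent is optimal.

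## 2 A Cheeger inequality on arbitrary time windows

Let $\rho=\rho(s,u)$ be the maximal correlation of $X_s$ and $X_u$. Thus $\rho^2$ is the supremum of $\operatorname{var}\mathbb E[g(X_u)\mid X_s]$ over all $g$ with $\operatorname{var}g(X_u)\le1$, and the roles of $s$ and $u$ can be exchanged. For square integrable $f$ and $g$,
$$\mathbb E\big(f(X_s)-g(X_u)\big)^2\ge(1-\rho^2)\operatorname{var}f(X_s). \tag{3}$$

**Theorem 1** *For all $\gamma,\varepsilon>0$ there is a constant $C(\gamma,\varepsilon)$ such that, under (1),*
$$1-\rho^2\le\Phi(s,u)\le C(\gamma,\varepsilon)R^{\beta+\varepsilon}(1-\rho^2).$$

The proof needs three lemmas. Write $\alpha=2+\gamma$, and let $M_t=g_t(X_t)$, $s\le t\le u$, be a square integrable martingale.

A *cell* is a bounded open interval $I$. We denote by $I'$ its middle third, by $I''$ its middle ninth, and by $\pi_I$ the projection onto its closure. For $t\le t'$, set
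$$\Lambda_I(t,t')=2\,\mathbb E\int_{I\cap[M_t,M_{t'}]}|M_{t'}-z|\,dz,\qquad \lambda_I=\Lambda_I/|I|^2,$$
where $[x,y]$ is the segment joining $x$ and $y$. As a function of $I$, $\Lambda_I$ is a measure of total mass $\mathbb E(M_{t'}-M_t)^2$. By Taylor's formula and the martingale property, it equals $\mathbb E\Psi(M_{t'})-\mathbb E\Psi(M_t)$, where $\Psi''=2\cdot\mathbf 1_I$. It is therefore additive in time. Bounding the integral from below gives
$$\mathbb E(\pi_IM_{t'}-\pi_IM_t)^2\le|I|^2\lambda_I(t,t'). \tag{4}$$
Finally let $R_I(t)=\mathbb E_{p^t\otimes p^{t+1}}[r^t(X,Y)^\alpha\,\mathbf 1_I(g_t(X))]$. These numbers sum to at most $R$ over disjoint cells.

The first lemma says that a small mass cannot stay in a cell without contributing much to (1).

**Lemma 1** *Suppose that $\mathbb P(M_t\in I)\le m$, $\mathbb P(M_{t+1}\in I)\le m$ and $R_I(t)m^\gamma<3^{-\alpha}$. Then $\mathbb P(M_t\in I')\le36\,\lambda_I(t,t+1)$.*

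*Proof.* Suppose not. Take a $(3/|I|)$-Lipschitz function $\psi$ with $\mathbf 1_{I'}\le\psi\le\mathbf 1_I$, and put $f=\psi(M_t)$, $\tilde f=\psi(M_{t+1})$. By (4),
$$\|f-\tilde f\|_2^2\le9\lambda_I(t,t+1)<\|f\|_2^2/4.$$
Hence $\mathbb Ef\tilde f\ge\|f\|_2^2/2$ and $\|\tilde f\|_2\le\frac32\|f\|_2$. Now $r^t$ is the density of $(X_t,X_{t+1})$ with respect to $p^t\otimes p^{t+1}$. With $\alpha'=\alpha/(\alpha-1)$, Hölder's inequality gives
$$\mathbb Ef\tilde f\le R_I(t)^{1/\alpha}\|f\|_{\alpha'}\|\tilde f\|_{\alpha'}\le\big(R_I(t)m^\gamma\big)^{1/\alpha}\|f\|_2\|\tilde f\|_2 .$$
So $R_I(t)m^\gamma\ge3^{-\alpha}$, a contradiction. □

A *barrier* is a real sequence $(d_t)$, and its *cost* is the flow across the sets $\{g_t>d_t\}$. The *hull* of a family of cells is the smallest open interval containing them. We write $\bar\lambda$ for the average of $\lambda_I$ over the family.

Let $\Gamma(k,h,m)\in[0,\infty]$ be the best constant in the following statement, over all chains satisfying (1), all martingales as above and all subwindows.

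> Suppose that, at every time of the subwindow, each of $k$ disjoint cells contains $M_t$ with probability at most $m$, and their hull contains $M_t$ with probability at most $h$. Then the infimum of the costs of barriers in the hull is at most $\Gamma(k,h,m)\,\bar\lambda$.

Here the costs and $\bar\lambda$ are computed over the subwindow. Put $G(m)=\Gamma(1,m,m)$. We have
$$\Gamma(k,h,m)\le G(m),\qquad G(h)\le k\,\Gamma(k,h,h),\qquad G(m)\le72\ \text{ if } Rm^\gamma<3^{-\alpha}. \tag{5}$$
For the first inequality, use the cell with the smallest $\lambda_I$. For the second, cut a cell $I$ into $k$ equal parts, for which $\bar\lambda=k\lambda_I$. For the third, keep the barrier at the center of $I$. A crossing then requires either $M_t\in I'$, or a move of $\pi_IM$ by at least $|I|/6$. Each event has probability at most $36\lambda_I(t,t+1)$, by Lemma 1 and (4).

**Lemma 2** *There is $C_0=C_0(\gamma)\ge1$ such that, for integers $1\le k'\le k/2$ and any $\theta>0$,*
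$$\Gamma(k,h,m)\le C_0\big[\Gamma(k',h',m')+h/\theta+1\big],$$
*where $h'=C_0(hk'/k+\theta)$ and $m'=C_0(h/k+\theta)$. If $k\ge C_0Rm^\gamma$, the same holds with $m'=C_0\theta$.*

*Proof.* We cut the subwindow into phases. A phase that starts at $t_0$ ends at the last time $t_1$ with $\bar\lambda(t_0,t_1)\le\theta$. The next one starts at $t_1+1$.

Consider a linking step $t_1\to t_1+1$, with any two barrier values in the hull. A crossing requires that $M$ lie in the hull at one of these two times, or jump over all the cells. By (4), the step costs at most
$$2h+\bar\lambda(t_1,t_1+1)\le(2h/\theta+1)\,\bar\lambda(t_0,t_1+1).$$
Altogether the linking steps cost at most $(2h/\theta+1)\bar\lambda$.

Now fix a phase with $t_1>t_0$. By Markov's inequality, at least $k/2$ cells satisfy
$$\lambda_I(t_0,t_1)\le8\bar\lambda(t_0,t_1)\le8\theta,\qquad\mathbb P(M_{t_0}\in I)\le8h/k,\qquad R_I(t_0)\le8R/k.$$
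From these cells, form at least $k/(4k')$ groups of $k'$ consecutive ones. The groups have disjoint hulls, so one of these hulls contains $M_{t_0}$ with probability at most $4hk'/k$. Take the middle ninths of the cells of that group as a new family.

If $M$ starts outside the hull of the group and enters the new hull, it crosses a third of the first or last cell. By (4), the new hull thus has probability at most $4hk'/k+144\theta$ throughout the phase. In the same way,
$$\mathbb P(M_t\in I'')\le\mathbb P(M_{t_0}\in I')+648\,\theta,\qquad t_0\le t\le t_1.$$
The first term on the right is at most $8h/k$. If $k>8\cdot3^\alpha Rm^\gamma$, Lemma 1 bounds it by $288\theta$ instead.

Finally, $\lambda_{I''}\le81\lambda_I\le648\bar\lambda$ over the phase. The infimum of the costs within the phase is therefore at most $648\,\Gamma(k',h',m')\bar\lambda(t_0,t_1)$. Summing over the phases proves the lemma. □

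**Lemma 3** *For every $b>\beta$ there is $C(\gamma,b)$ such that $G(h)\le C(\gamma,b)(1+Rh^\gamma)^b$ for all $R\ge1$ and $h>0$.*

*Proof.* Call $b>0$ *admissible* if such a bound holds. By (5) and Lemma 2 with $k'=1$ and $\theta=h/k$,
$$G(h)\le C_0k\,\big[G(2C_0h/k)+k+1\big].$$
Fix $k>2C_0$ and iterate until the last bound in (5) applies. This shows that $\log(C_0k)/(\gamma\log(k/2C_0))$ is admissible. Letting $k$ grow, we see that every $b>1/\gamma$ is admissible. This settles the case $\gamma\ge1$.

Now let $\gamma<1$, and let $b>1$ be admissible. We improve on $b$. Put
$$\omega=\frac b{1-\gamma+\gamma b}\in(1,1/\gamma),\qquad\kappa_0=1,\qquad\kappa_{i+1}=1+\gamma(\kappa_i-\omega).$$
The sequence $\kappa_i$ decreases strictly to $(1-\gamma\omega)/(1-\gamma)=\omega/b>0$.

Bounded values of $A=Rh^\gamma$ are already covered, so let $A$ be large. Take $k=\lceil C_1A^{1/(1+\gamma)}\rceil$ and $\mu=h/k$, so that $R\mu^\gamma\asymp k$. Apply the first form of Lemma 2 to $\Gamma(k,h,h)$, with $\theta=\mu$ and $k'=k_0=\lfloor k/2\rfloor$. This gives a triple $(k_0,h_0,m_0)$ with $h_0\asymp\mu k_0$ and $m_0=2C_0\mu$. We fix $C_1=C_1(\gamma)$ so large that $k_0\ge C_0Rm_0^\gamma$. Define successively
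$$\theta_i=h_ik^{-\omega},\quad m_{i+1}=C_0\theta_i,\quad k_{i+1}=\lceil C_0Rm_{i+1}^\gamma\rceil,\quad h_{i+1}=C_0(h_ik_{i+1}/k_i+\theta_i).$$
By induction, with constants depending only on $\gamma$, $b$ and $i$,
$$k_i\asymp Rm_i^\gamma\asymp k^{\kappa_i},\qquad h_i\asymp\mu k_i .$$
Indeed $Rm_{i+1}^\gamma\asymp k\,(k_ik^{-\omega})^\gamma$, and $\theta_i=O(\mu)$ because $\kappa_i<\omega$.

In particular $k_{i+1}\le k_i/2$ for large $A$. The second form of Lemma 2 then gives
$$\Gamma(k_i,h_i,m_i)\le C_0\big[\Gamma(k_{i+1},h_{i+1},m_{i+1})+k^\omega+1\big].$$
Stop after a fixed number $i$ of steps, and use $\Gamma(k_i,h_i,m_i)\le G(m_i)=O(k^{b\kappa_i})$. Since $1<\omega<b\kappa_i$, we obtain $G(h)=O(k^{1+b\kappa_i})$. As $i$ is arbitrary, every exponent larger than
$$T(b)=\frac1{1+\gamma}\Big(1+\frac b{1-\gamma+\gamma b}\Big)$$
is admissible.

Let $b^*$ be the infimum of the admissible exponents. If $b^*>1$, continuity gives $b^*\le T(b^*)$. This inequality is equivalent to $\gamma(1+\gamma)b^*(b^*-1)\le1-\gamma$, that is, to $b^*\le\beta$. Since $\beta>1$, we have $b^*\le\beta$ in all cases. □

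*Proof of Theorem 1.* The first inequality is (3) for indicator functions, because $\mathcal F(J)\ge\mathbb P(\mathbf 1_{J_s}(X_s)\ne\mathbf 1_{J_u}(X_u))$.

For the second, take $M_t=\mathbb E[g(X_u)\mid X_t]$ with $\operatorname{var}g(X_u)\le1$, shifted so that $0$ is a median of $M_s$. A barrier in $I_j=(2^j,2^{j+1})$, $j\in\mathbb Z$, defines sets with $\mathbb P(M_s\ge2^{j+1})\le p^s(J_s)\le1/2$. Hence
$$\tfrac12\,\Phi\;\mathbb P(M_s\ge2^{j+1})\le G(1)\,4^{-j}\Lambda_{I_j}(s,u).$$
Multiply by $4^j$, sum over $j$, and add the same inequality for $-M$. Since $\sum_j4^j\mathbf 1\{x\ge2^{j+1}\}\ge x^2/16$ for $x>0$,
$$\Phi\operatorname{var}M_s\le32\,G(1)\,\mathbb E(M_u-M_s)^2\le32\,G(1)\,(1-\operatorname{var}M_s).$$
Thus $\Phi\rho^2\le32G(1)(1-\rho^2)$. Also $\Phi\le2$, as one sees by taking $0<p^s(J_s)\le1/2$ and $J_t=\emptyset$ for $t>s$. Therefore $\Phi\le(32G(1)+2)(1-\rho^2)$, and Lemma 3 concludes the proof. □

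## 3 Stability in the sense of the Kullback information

Passing from the variance to the entropy costs only a logarithm of $R$. The argument combines a Hellinger bound, as in Miclo (1997), with a tightening step in the manner of Rothaus (1985).

**Theorem 2** *Under (1), with $\eta=\eta(s,u)$,*
$$1-\eta\le1-\rho^2\le C(\gamma)\log(eR)\,(1-\eta).$$
*Consequently, $1-\eta\le\Phi(s,u)\le C(\gamma,\varepsilon)R^{\beta+\varepsilon}(1-\eta)$ for every $\varepsilon>0$.*

*Proof.* The inequality $\eta\ge\rho^2$ is classical (Ahlswede and Gács, 1976). It follows by taking $p_1^s=(1+\delta g)p^s$, with $g$ bounded and centered, and letting $\delta\to0$.

For the converse, put $f=(p_1^s/p^s)(X_s)$ and $F=\mathbb E[f\mid X_u]$. The Kullback informations at the two times are $K_s=\mathbb Ef\log f$, assumed finite, and $K_u=\mathbb EF\log F=\mathbb Ef\log F$. Let $H=\mathbb E(\sqrt f-1)^2\le2$. The Kullback information dominates the squared Hellinger distance, so (3) gives
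$$K_s-K_u=\mathbb Ef\log\frac fF\ge\mathbb E(\sqrt f-\sqrt F)^2\ge(1-\rho^2)\operatorname{var}\sqrt f\ge(1-\rho^2)\frac H2. \tag{6}$$

Let $W=\mathbb E[\sqrt F-1\mid X_s]$. Jensen's inequality gives $\mathbb EW\le0$ and $\mathbb EW^2\le\mathbb E(\sqrt F-1)^2\le H$. Conditioning first on $X_{s+1}$ and using the Cauchy–Schwarz inequality,
$$|W|\le\sqrt H\,\|r^s(X_s,\cdot)\|_{L^2(p^{s+1})},\qquad\text{so}\qquad\mathbb E|W|^\alpha\le RH^{\alpha/2}.$$
Put $a=2+\gamma/\log(eR)$. Hölder's inequality between the orders $2$ and $\alpha$ yields $\mathbb E|W|^a\le e\,2^{\gamma/2}H$.

We now use the elementary inequalities
$$f\log z\le f\log f-f+z,\qquad(1+W)^a\le1+aW+C(\gamma)(W^2+|W|^a).$$
Together with the conditional Jensen inequality, they give
$$K_u\le2\,\mathbb Ef\log(1+W)\le\frac2a\big(K_s-1+\mathbb E(1+W)^a\big)\le\frac2aK_s+C(\gamma)H.$$
Hence $(1-2/a)K_s\le K_s-K_u+C(\gamma)H$. Multiply by $1-\rho^2$ and use (6). Since $1-2/a\ge\gamma/(\alpha\log(eR))$, the first assertion follows. The second then follows from Theorem 1. □

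Applying the theorem to consecutive windows gives a rate of decay.

**Corollary 1** *Under (1), for every $\varepsilon>0$ and every subdivision $s=t_0<\dots<t_N=u$,*
$$\mathcal K(p_1^u,p^u)\le\mathcal K(p_1^s,p^s)\exp\Big(-\frac{R^{-\beta-\varepsilon}}{C(\gamma,\varepsilon)}\sum_{i<N}\Phi(t_i,t_{i+1})\Big)$$
*whenever $\mathcal K(p_1^s,p^s)<\infty$.*

### 3.1 Illustrations

Theorem 2 answers the question of the introduction. Suppose that (1) holds, and that one curve loses at most a fraction $\delta$ of its height between $s$ and $u$. Then $\Phi(s,u)\le CR^{\beta+\varepsilon}\delta$, however long the plateau lasts.

If $r^t\le B$, then (1) holds for every $\gamma$ with $R=B^{1+\gamma}$, and the constant becomes $C(\varepsilon)B^{1+\varepsilon}$. This covers arbitrary sequences of doubly stochastic matrices on $B$ states, under the uniform law.

Small values of $\gamma$ also arise naturally. For a stationary Gaussian AR(1) process with coefficient $a$, the moment in (1) is finite exactly when $|a|(1+\gamma)<1$.

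## 4 Optimality of the exponent

**Theorem 3** *For every $\gamma>0$ there is $C=C(\gamma)$ with the following property. For all large $R$, some finite-state chain satisfies (1) on a window $[0,u]$, and*
$$\Phi(0,u)\ge(\log R)^{-C},\qquad1-\eta(0,u)\le1-\rho(0,u)^2\le R^{-\beta}(\log R)^C.$$

The rest of the section is the proof. The chain imitates a random walk on a grid of mesh $\ell=2^{-n}$. The fine points of the grid carry little mass and are expensive in (1), so they are created only where and when they are needed.

### 4.1 Choice of the scales

Put $\zeta=1/\beta-\gamma$ and $q=1-1/((1+\gamma)\beta)\in(0,1)$. Then $(1+\gamma)q+\zeta=1$. For $\gamma\ge1$ we have $\zeta=0$. For $\gamma<1$ we have $\zeta>0$, and the quadratic equation for $\beta$ can be rewritten as
$$\zeta\,(\gamma+1/q-1)=\gamma(1-\gamma).$$
For $0<d\le n$, let $\Delta(d)$ be the smallest of the numbers $n,nq,nq^2,\dots$ that is at least $d$, and let $\Delta(0)=0$. The function $\varphi(d)=\gamma d+\zeta\Delta(d)$ satisfies $\varphi(n)=n/\beta$ and
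$$\varphi(d+\varphi(d))-\varphi(d)\ge\gamma d\qquad\text{whenever }d+\varphi(d)\le n. \tag{7}$$
This is clear if $\gamma\ge1$ or $d=0$. Otherwise $d>q\Delta(d)$ gives $d+\varphi(d)>\Delta(d)$, hence $\Delta(d+\varphi(d))\ge\Delta(d)/q$. The left side of (7) is then at least
$$\gamma\varphi(d)+\zeta(1/q-1)\Delta(d)=\gamma^2d+\gamma(1-\gamma)\Delta(d)\ge\gamma d.$$

Define $v(x)=(\varphi(n)-\varphi(n-x))/\gamma$ and $y(x)=x-\varphi(n-x)$ on $[0,n]$. Both $v(x)-x$ and $y(x)$ are nondecreasing. By (7), $v(x)-v(y(x))\ge n-x$ whenever $y(x)\ge0$. Let
$$\sigma=\frac1{24(n+1)},\qquad\tau=\frac\sigma6,\qquad D=\Big\lceil\log_2\frac{n(n+1)}\tau\Big\rceil,$$
and for $0\le j\le n$ define
$$w_j=2^{-\lfloor v(j)\rfloor},\qquad y_j=\lfloor y(j)\rfloor-D-1,\qquad m_j=w_j+\sum_{i>j}m_i .$$
Then $w_0=1$, the ratios $N_j=w_j/w_{j+1}$ are integers at least $2$, and the $y_j$ are nondecreasing with $y_j<j$. Moreover $m_j\le\sum_{i\ge j}m_i=\sum_{i\ge j}2^{i-j}w_i\le(n+1)w_j$. The definitions give
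$$2^{j-y_j}w_j^{-\gamma}\le2^{n/\beta+D+2}. \tag{8}$$
If $y_j\ge0$, then $v(y_j)\le v(y(j))-D-1\le v(j)-(n-j)-D-1$. It follows that
$$m_j2^{-j}\le\frac\tau n\,w_{y_j}\ell,\qquad\text{and in particular}\qquad m_j\le\frac\tau n\,w_{y_j}. \tag{9}$$

### 4.2 The chain

The states, called *vessels*, are the multiples of $\ell$ in $[0,1]$. The points $0$ and $1$ have level $0$, and the odd multiples of $2^{-j}$ have level $j\ge1$. A *segment* of level $i$ is a closed dyadic interval of length $2^{-i}$, and its endpoints are its *ports*.

At each time, the nonempty vessels are the endpoints of a tiling of $[0,1]$ by segments, called *tiles*. We use the total mass $2m_0$ instead of $1$. Each time step is one of the following operations, with mass drawn uniformly from the vessels concerned.

- *Split* a tile of level $j-1$: move mass $m_j/2$ from each port to the midpoint.
- *Merge* its two halves, when both are tiles: pour the mass $m_j$ of the midpoint back, half into each port.
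- *Swap* across a tile: exchange equal masses between its ports.

Let $e_i=\max\{j:y_j\le i\}$. The initial law is obtained from masses $m_0$ at $0$ and at $1$ by splitting until all tiles have level $e_{-1}$. The masses depend only on the current tiling. By the definition of $m_j$, a nonempty vessel of level $j$ always has mass between $w_j$ and $m_j$.

The *color* of a vessel at time $t$ is $c(z)=\mathbb E[X_0\mid X_t=z]$. The *heat* of a tile $[a,b]$ is
$$\sum_{z\le a}\operatorname{mass}(z)\,(c(z)-z).$$
All heats vanish initially, and the same sum over all vessels is always zero. Thus $\operatorname{mass}(z)(c(z)-z)$ is the heat on the right of $z$ minus the heat on its left, with heat zero outside $[0,1]$.

Each operation changes only the heat of the tiles involved, as follows.

- Swapping mass $x$ across $[a,b]$ raises its heat by $x(c(b)-c(a))$.
- Splitting $[a,b]$ leaves existing colors unchanged. The two halves receive the old heat plus $-\frac{m_j}2(c(a)-a)$ and $\frac{m_j}2(c(b)-b)$ respectively.
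- Merging two halves gives the average of their heats, plus $m_j2^{-j-1}$.

We define recursively the *activation* of a segment $Q$ of level $i$. It starts with $Q$ divided into tiles of level $e_{i-1}\ge i$, all with the same heat. For $i=n$, it is one swap, which raises the heat by $\delta_n=2\tau w_n\ell$. For $i<n$, it has three stages.

1. For each $j$ with $y_j=i$, in increasing order, split all the tiles of $Q$. Then use swaps to bring all their heats to the previous common value plus $\sigma m_j\ell$.
2. Perform $N_i$ *rounds*. Each round activates the left half of $Q$, then the right half.
3. Undo the splits of stage 1 by merges, level by level, in reverse order.

The activation restores the tiling and raises every heat in $Q$ by
$$\delta_i=N_i\delta_{i+1}+\sum_{j:\,y_j=i}m_j(\sigma\ell+2^{-j-1}).$$
By (9) and downward induction on $i$, we have $\delta_i\le3\tau w_i\ell$. Our chain performs one activation of $[0,1]$, and $u$ is its duration.

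We must check that the swaps are possible. We show by induction on time that, during an activation of level $i$, the heats in $Q$ stay within $\delta_i$ of their starting value.

Assume this up to the present time. Let $z$ be a port of an activation in progress, and let $k$ be the level of $z$. If $k\ge1$, then $z$ is the midpoint of a segment engaged in a round, so the heats on its two sides differ by at most $2\delta_k$. This also holds for $k=0$. Hence
$$|c(z)-z|\le2\delta_k/w_k\le\sigma\ell.$$
At level $n$, the color gap therefore lies in $[\ell/2,2\ell]$, and the swapped mass lies in $[\tau w_n,4\tau w_n]$.

In stage 1, the interior vessels have $c(z)=z$ before the splits of level $j$. These splits thus change the heats by at most $\sigma m_j\ell/2$, and each heat must then be raised by a positive amount at most $\frac32\sigma m_j\ell$. During these swaps the interior vessels satisfy $|c(z)-z|\le\frac32\sigma m_j\ell/w_j\le\ell/16$. All color gaps are then at least $\ell/2$, and each swap involves mass at most $3\sigma m_j\le w_j/8$.

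So all swaps are possible. The heats stay in the required range in stage 1 by these bounds, and in stages 2 and 3 by the definition of $\delta_i$. This completes the induction.

### 4.3 Estimates

**The moment.** On a finite space $r^t(x,y)\le1/p^t(x)$, so the moment in (1) is at most $\sum_{x:\,p^t(x)>0}p^t(x)^{-\gamma}$. At any time there are at most $2^{j-y_j}$ nonempty vessels of level $j$. By (8), the moment is at most
$$(2m_0)^\gamma(n+1)\,2^{n/\beta+D+2}\le n^{C}2^{n/\beta} \tag{10}$$
for large $n$.

**The correlation.** At time $u$ the law is the initial one, and all heats equal $\delta_0$. So $c(z)=z$ except at the two ends, and $c(1)=1-\delta_0/\operatorname{mass}(1)$. Therefore
$$\operatorname{var}X_0-\operatorname{var}c(X_u)\le\delta_0/m_0.$$
The law is symmetric about $1/2$, and each end has mass at least $1$, so $\operatorname{var}X_0\ge1/(4m_0)$. We conclude that
$$1-\rho^2\le4\delta_0\le2^{-n}. \tag{11}$$

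**The flow.** Fix sets $J_t$, and call $\mathbf 1_{J_t}(z)$ the *label* of $z$. Call a segment *cut* if its ports have different labels. We measure flows in units of mass.

Let $o_i$ be the largest total mass that leaves one port during an activation of level $i$. Then $o_n\le4\tau w_n$ and $o_i\le N_io_{i+1}+\sum_{j:\,y_j=i}m_j$. By (9), $o_i\le5\tau w_i$. In particular, mass at least $w_i/2$ stays in each port throughout the activation.

We claim that *if a segment of level $i$ is cut when its activation starts, then the flow during this activation is at least $\tau w_i$.* If a port changes label, the mass that stays in it provides this flow. So suppose that both ports keep their labels.

For $i=n$, the swap provides the flow. For $i<n$, consider one round. If either half is cut when its activation starts, the flow in the round is at least $\tau w_{i+1}$ by induction. Otherwise the midpoint has changed label during the activation of the left half, which gives flow at least $w_{i+1}/2$. Summing over the $N_i$ rounds proves the claim.

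Now let $J_0$ be arbitrary. Passing to complements if necessary, assume $0\notin J_0$. For $i\le e_{-1}$, let $\nu_i$ be the number of segments of level $i$ that are cut at time $0$.

Every nonempty vessel $z\in J_0$ of level $k$ lies in a cut segment of some level $i\le k$. Indeed, in a chain of nested segments leading from $[0,1]$ to one with port $z$, consecutive segments share a port. Moreover, the vessels of level at least $i$ in a segment of level $i$ have total mass at most $3m_i$. So $\operatorname{mass}(J_0)\le3\sum_i\nu_im_i$, and for some $i$,
$$\nu_iw_i\ge\frac{\operatorname{mass}(J_0)}{3(n+1)^2}.$$

Let $Q$ be one of these $\nu_i$ segments, and let $t_Q$ be the start of its first activation. Let $z$ be a port of $Q$, of level $k\le i$. Before $t_Q$, the vessel $z$ is affected only by:

- stage 1 of the first activations of the segments containing it in their interior;
- at most two activations of level $k$.

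The splits in the former leave it mass at least $w_k$. The accompanying swaps remove at most $6\sigma\sum_{j>k}m_j\le w_k/4$. The two activations remove at most $10\tau w_k$. Hence mass at least $w_i/2$ stays in $z$ from time $0$ to time $t_Q$.

Suppose that $\nu'$ of our $\nu_i$ segments are still cut at their time $t_Q$. Their activations are disjoint in time, so the total flow is at least $\nu'\tau w_i$. Each of the other segments has a port that changed label before $t_Q$. This gives at least $(\nu_i-\nu')/2$ distinct vessels. The masses staying in them are disjoint, so the total flow is also at least $(\nu_i-\nu')w_i/4$.

The flow is therefore at least $\nu_i\tau w_i/2$. After normalization,
$$\Phi(0,u)\ge\frac{\tau}{6(n+1)^2}. \tag{12}$$

Given a large $R$, take the largest $n$ for which the right side of (10) is at most $R$. Theorem 3 follows from (11), (12) and $\eta\ge\rho^2$. □

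**Remark.** Jensen's inequality gives $\mathbb E_{p^t\otimes p^{t+1}}[(r^t)^2]\le R^{1/(1+\gamma)}$, and $(1+\gamma)\beta\to\infty$ as $\gamma\to0$. So Theorem 3 also rules out any constant polynomial in the second moment alone. We have not determined the exact subpolynomial factor in front of $R^\beta$.

## References

[1] Ahlswede, R. and Gács, P., Spreading of sets in product spaces and hypercontraction of the Markov operator, *Ann. Probab.*, **4**, 925–939, 1976.

[2] Bolouki, S. and Malhamé, R. P., Consensus algorithms and the decomposition-separation theorem, arXiv:1303.6674, 2013.

[3] Chauveau, D. and Vandekerkhove, P., A Monte Carlo estimation of the entropy for Markov chains, preprint, Université de Marne-la-Vallée, 2004.

[4] Del Moral, P., Ledoux, M. and Miclo, L., On contraction properties of Markov kernels, *Probab. Theory Related Fields*, **126**, 395–420, 2003.

[5] Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S. and Trevisan, L., Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap, arXiv:1301.5584, 2013.

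[6] Lawler, G. F. and Sokal, A. D., Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality, *Trans. Amer. Math. Soc.*, **309**, 557–580, 1988.

[7] Miclo, L., Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies, *Séminaire de Probabilités XXXI*, Springer, 136–167, 1997.

[8] Rothaus, O. S., Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities, *J. Funct. Anal.*, **64**, 296–313, 1985.

[9] Saloff-Coste, L. and Zúñiga, J., Merging and stability for time inhomogeneous finite Markov chains, arXiv:1004.2296, 2010.

[10] Sonin, I. M., Theorem on separation of jets and some properties of random sequences, *Stochastics*, **21**, 231–250, 1987.

[11] Sonin, I. M., The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems, *IMS Collections*, **4**, 1–15, 2008.
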